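\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\detp}{\operatorname{det}_{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sn}{\mathbb{S}_0}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ep}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Exact Testing of Local Maxima for Detection of Peaks\\ in Random Fields with Unknown Covariance}
\author{Claude}
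\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exact p-value is constructed for the local maxima of a $t$-statistic field whose smooth Gaussian noise has an arbitrary, unknown and non-stationary covariance. In dimension $N$ it requires $N+2$ images and uses only their values and first two derivatives at the peak. It is exactly uniform over null peaks, with or without a pre-threshold, and it gives the most powerful exact test against matched-filter signals. It also yields finite-sample control of the false discovery rate (FDR) of peaks for every signal and every bounded domain, with a logarithmic correction under arbitrary dependence and without one when the range of dependence is finite. Two further results describe what can be done from the height alone. The least favorable height distribution over all covariances is Hotelling's in dimension $N(N+3)/2$, so the Euler characteristic p-values used in neuroimaging can be liberal by an unbounded factor. These p-values are nevertheless conservative above an explicit pre-threshold whenever the noise induces a metric of nonnegative curvature.
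\end{abstract}

{\bf Keywords:} Gaussian random field; $t$ field; height distribution; overshoot distribution; conditional inference; false discovery rate.

\section{Introduction}

Finding a few localized signals in smooth and noisy images is a routine task in neuroimaging, microscopy and astronomy. A natural approach is to test only the local maxima of a statistic map, so that errors are counted in peaks. Everything then rests on the null distribution of the height of a local maximum. This distribution depends on derivatives of the noise covariance up to order four, and it changes from place to place when the noise is not stationary. This paper shows that, when several images are available, the dependence can be removed exactly.

The STEM algorithm (smoothing and testing of maxima) was introduced in one dimension by Schwartzman, Gavrilov and Adler \cite{SGA} and extended to stationary fields by Cheng and Schwartzman \cite{CS17}. They proved FDR control as both the domain and the signal strength tend to infinity. Their p-values are exact for isotropic noise with known parameters \cite{CS15,CS18}. For other noise they use a ratio of Euler characteristic densities above a pre-threshold, and they point to non-stationary noise as the next target. The same ratio, computed for $t$ fields \cite{W94}, underlies topological FDR in neuroimaging \cite{Chumbley}.

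Later work has followed two routes. One evaluates the height distribution from a known or estimated covariance, for instance on lattices \cite{Lin} and on surfaces \cite{CYC}. The other uses approximations that are justified as the pre-threshold tends to infinity \cite{CS15,ST19,GT}. Neither gives an exact p-value when the covariance is unknown.

The construction here has the following steps:
\begin{enumerate}[label={(\arabic*)}]
\item {\em Candidate peaks}: find the local maxima of the $t$ field formed from $n$ smoothed images.
\item {\em Conditioning}: at each of them, compute the uncentered sums of squares and products of the images and their first two derivatives.
\item {\em P-values}: compare the height with its null distribution given these sums. This distribution is explicit and has no unknown parameters.
\item {\em Multiple testing}: apply a step-up rule to the conditional tail intensities.
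\end{enumerate}
The main result, Theorem \ref{thm:exact}, states that these p-values are exactly uniform over null peaks for every covariance and every $n\ge N+2$. Theorem \ref{thm:FDR} deduces FDR control with no asymptotics. Theorems \ref{thm:power} and \ref{thm:UMP} give power consistency for fixed $n$ and optimality among exact tests.

The conditioning cannot be dispensed with. Theorem \ref{thm:envelope} finds the smallest valid p-value that depends on the height alone. It covers also a single image with known variance, and for $N\ge2$ its tail is heavier than that of the Euler characteristic formula by a power of the height. Theorem \ref{thm:EC} shows that negative curvature is the only obstruction. Without it, the formula of \cite{Chumbley} for $t$ fields is a rigorous upper bound above an explicit and low pre-threshold.

Several ingredients are classical. Conditioning on sums of squares and products is the basis of spherical and rotation tests \cite{Lauter,Langsrud}, and the Jacobian in Lemma \ref{lemma:area} is that of Hotelling and Weyl \cite{Hotelling,Weyl}. Taylor and Worsley \cite{TW} used the geometry of normalized residuals to estimate the expected Euler characteristic. Exact Kac--Rice pivots exist for the global maximum when the covariance is known \cite{TLT} or known up to a scalar \cite{ADD}. The step-up rules are adapted from \cite{BY,BR,NF}. Lemma \ref{lemma:W} is a Gaussian relative of the quasiconvexity of truncated determinants \cite{Sverak}.

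Two limitations should be noted. The exact p-value needs replicated images, which \cite{CS17} does not. Also, errors are defined here with respect to the smoothed signal, so a peak in the transition region of \cite{CS17} is not counted as false.

\section{The multiple testing scheme}

\subsection{The model}

Let $U\subset\R^N$ be bounded and open, with volume $|U|$. After smoothing, the data are
\begin{equation}\label{eq:model}
Y(t)=\mu(t)\,c+Z(t)\in\R^n,\qquad t\in U,\quad n\ge N+2,
\end{equation}
where $c$ is a known unit vector and $\mu$ is an arbitrary $C^2$ function. The one-sample problem has $c=n^{-1/2}(1,\dots,1)^T$. A contrast in a linear model takes the form \eqref{eq:model} once the nuisance regressors are projected out. Two conditions on the noise are used.
\begin{enumerate}
\item[(C1)] $Z$ has $C^2$ paths, and $OZ$ has the same law as $Z$ for every orthogonal $n\times n$ matrix $O$.
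\item[(C2)] The coordinates of $Z$ are independent copies of a centered Gaussian field $z$ with $C^2$ paths, and $(z(t),\nabla z(t))$ is nondegenerate for each $t$.
\end{enumerate}
Condition (C2) implies (C1). The variance of $z$ need not be constant or known. Define the height
\[
H(t)=\frac{c^TY(t)}{\|Y(t)-cc^TY(t)\|},
\]
so that $\sqrt{n-1}\,H(t)$ is the usual $t$ statistic with $n-1$ degrees of freedom.

\subsection{The conditional STEM algorithm}

Put $d=N(N+3)/2$. The {\em jet} $X(t)$ is the $n\times(d+1)$ matrix with columns $Y(t)$, $\partial_iY(t)$ and $\partial_{ij}Y(t)$, $i\le j$. Its Gram matrix is $\Gamma(t)=X(t)^TX(t)$. Call $t$ {\em regular} if $Y(t),\partial_1Y(t),\dots,\partial_NY(t)$ are linearly independent. At a regular point let
\[
\psi=Y/\|Y\|,\qquad G=(\partial_i\psi^T\partial_j\psi)_{ij},\qquad \eta^T\nabla^2\psi=(\eta^T\partial_{ij}\psi)_{ij},
\]
where $\eta$ is uniform on the unit vectors orthogonal to $\psi,\partial_1\psi,\dots,\partial_N\psi$. Write $\detp A=\det(A)\one_{\{A\succ0\}}$, and let $\omega_j$ be the area of the sphere $S^j$, with $\omega_0=2$. The {\em conditional tail intensity} is
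\begin{equation}\label{eq:lambda}
\lambda_t(u)=\frac{\omega_{n-N-2}}{\omega_{n-1}\sqrt{\det G}}\int_u^\infty (1+s^2)^{-n/2}\,\E_\eta\big[\detp(sG-\eta^T\nabla^2\psi)\big]\,ds .
\end{equation}
Here $\E_\eta$ averages over $\eta$ with the data fixed. Set $\lambda_t=0$ if $t$ is not regular. The integral is finite for all $u\ge-\infty$ because $n\ge N+2$. It is unchanged when $X(t)$ is replaced by $OX(t)$, so it depends on the data only through $\Gamma(t)$. Whatever the value of $n$, the average $\E_\eta$ is an integral in at most $N(N+1)/2$ variables.

\begin{alg}[Conditional STEM algorithm]\label{alg}
\hfill
\begin{enumerate}[label={(\arabic*)}]
\item For a fixed pre-threshold $v\in[-\infty,\infty)$, find
\[
\tilde T(v)=\{t\in U \text{ regular}:\ v<H(t)<\infty,\ \nabla H(t)=0,\ \nabla^2H(t)\prec0\}.
\]
\item Compute the function $\lambda_t$ at each $t\in\tilde T(v)$.
\item Set $q(t)=\lambda_t(H(t))$ and $p(t,v)=q(t)/\lambda_t(v)$.
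\item Select a set $\mathcal R\subset\tilde T(v)$ of significant peaks by one of the rules in Theorem \ref{thm:FDR}.
\end{enumerate}
\end{alg}

\subsection{Error definitions}

The {\em null region} is $\Sn=\{t\in U:\mu(t)=0,\ \nabla\mu(t)=0,\ \nabla^2\mu(t)=0\}$. It contains the interior of $\{\mu=0\}$ and differs from $\{\mu=0\}$ by a set of volume zero. Define
\[
\FDR=\E\left\{\frac{\#(\mathcal R\cap\Sn)}{\#\mathcal R\vee1}\right\}.
\]
In statements about the FDR, the number of candidate peaks is assumed to be finite almost surely.

\section{Detection of peaks by the conditional height distribution}

\subsection{P-values}

\begin{thm}\label{thm:exact}
Let (C1) hold and let $v\in[-\infty,\infty)$. For every Borel set $B\subset\Sn$ and every measurable $w\ge0$,
\begin{equation}\label{eq:exact}
\E\sum_{t\in\tilde T(v)\cap B}w(\Gamma(t),q(t))=\int_B\E\int_0^{\lambda_t(v)}w(\Gamma(t),y)\,dy\,dt .
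\end{equation}
In particular, for all $\alpha\in(0,1)$ and $y\ge0$,
\begin{align}
\E\,\#\{t\in\tilde T(v)\cap B:\ p(t,v)\le\alpha\}&=\alpha\,\E\,\#(\tilde T(v)\cap B),\label{eq:uniform}\\
\E\,\#\{t\in\tilde T(v)\cap B:\ q(t)\le y\}&\le y\,|B|.\label{eq:q}
\end{align}
\end{thm}

Identity \eqref{eq:uniform} says that $p(t,v)$ is uniform under the Palm distribution of null peaks. This is the sense in which the p-values of \cite{CS17} are exact for known isotropic noise. It holds here on every part of the null region separately, whatever the signal is elsewhere. All proofs are in Section \ref{sec:proofs}.

\begin{example}
Let $N=1$, and let $\kappa\ge0$ be the geodesic curvature at $t$ of the curve $\psi$ on the sphere. For $u\ge\kappa$ the truncation in \eqref{eq:lambda} has no effect, and $\lambda_t(u)=\|\psi'\|(1+u^2)^{1-n/2}/(2\pi)$. Also $\lambda_t(-\infty)=\|\psi'\|\sqrt{1+\kappa^2}/(2\pi)$. A peak with $H(t)\ge\kappa$ therefore has the exact p-value
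\[
p(t,-\infty)=(1+\kappa^2)^{-1/2}\,(1+H(t)^2)^{1-n/2}.
\]
\end{example}

As $n$ grows, the conditional distribution approaches the one that would be used if the covariance were known.

\begin{prop}\label{prop:oracle}
Let (C2) hold with $\mu$ and the law of $z$ fixed. Let $\lambda_t^\infty(x)$ be the Kac--Rice intensity at $t$ of local maxima above $x$ of the standardized field $z/\sqrt{{\rm Var}\,z}$. As $n\to\infty$, $\lambda_t(x/\sqrt{n-1})\to\lambda_t^\infty(x)$ in probability, uniformly over $x\ge-\infty$ and over $t$ in compact sets.
\end{prop}

\subsection{Error control and power consistency}

Say that $Z$ has {\em range} $\rho$ if its restrictions to any two open sets at distance greater than $\rho$ are independent. This holds, for example, when spatially independent noise of arbitrary varying variance is smoothed by a kernel with compact support.

\begin{thm}\label{thm:FDR}
Let (C1) hold, and let $\mathcal R$ be given by either of the following rules.

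(i) Fix weights $\nu_j\ge0$ with $\sum_{j\ge1}\nu_j=1$, and put $b(r)=\sum_{j\le r}j\nu_j$. Let $\mathcal R$ be the largest set of candidate peaks all of whose members satisfy $q(t)\le\alpha\, b(\#\mathcal R)/|U|$.

(ii) Suppose that $Z$ has range $\rho$. Call a set $A$ of candidate peaks admissible if its points are more than $\rho$ apart and all satisfy $q(t)\le\alpha\,\#A/|U|$. Let $\mathcal R$ be the union of the admissible sets.

\noindent Then, for every signal $\mu$,
\[
\FDR\le\alpha\,|\Sn|/|U| .
\]
\end{thm}

Rule (i) needs no information about the covariance, and $b(r)$ can be taken of order $r/\log^2r$. Rule (ii) agrees with the uncorrected step-up rule $b(r)=r$ whenever the peaks selected by the latter are more than $\rho$ apart. For stationary noise and $n\to\infty$, that uncorrected rule is the Benjamini--Hochberg step of \cite{CS17}, with the number of candidate peaks replaced by its null expectation.

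\begin{remark}
Theorem \ref{thm:FDR} extends to any $C^2$ statistic $\Theta(Y(t))$, such as an $F$ statistic. Put $\Phi_t(O)=\nabla_t\Theta(OY(t))$. Let $\mathcal J$ be the normal Jacobian of $\Phi_t$ for a bi-invariant metric of total volume one on the orthogonal group. Take as candidates the nondegenerate local maxima with $\mathcal J>0$ at $O=I$. Define $\lambda_t(u)$ as the surface integral of $\detp(-\nabla_t\Phi_t)/\mathcal J$ over $\{O:\Phi_t=0,\ \mathcal J>0,\ \Theta(OY(t))\ge u\}$. The coarea formula for the two projections of $\{(t,O):\Phi_t(O)=0\}$ \cite[Section 13.2]{BCSS} then replaces Lemma \ref{lemma:area} and gives \eqref{eq:q}, which is all that the proof of Theorem \ref{thm:FDR} needs from Theorem \ref{thm:exact}.
\end{remark}

For power, consider a signal of the kind studied in \cite{CS17}. Let $\mu=a\sum_{j=1}^Jh(\cdot-\tau_j)$, where $h\ge0$ is a fixed nonzero $C^3$ function with compact support. Assume that the $J$ supports lie in $U$ and are more than $\rho$ apart. The power is the expected fraction of supports that meet $\mathcal R$.

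\begin{thm}\label{thm:power}
Let (C2) hold with $z$ stationary, of range $\rho$ and with $C^3$ paths. Fix $n\ge N+2$, $v$ and $A_1>0$. As $a\to\infty$, the power of rule (ii) tends to one, uniformly over all such domains and signals with $J\ge A_1|U|$.
\end{thm}

\subsection{Optimality for the matched filter}

Fix $t\in U$ and $v$. Consider the models satisfying (C2) in which the value and the first two derivatives of $z$ at $t$ have a nonsingular covariance matrix $\Sigma$. The Palm distribution $\P^t$ of the data, given a candidate peak at $t$, is defined by the Kac--Rice formula. That is, one conditions on $\nabla H(t)=0$, weights by $\detp(-\nabla^2H(t))\one_{\{H(t)>v\}}$ and normalizes. A test $\varphi(Y)\in[0,1]$, which may use the entire images, is {\em exact at level} $\alpha$ if $\E^t\varphi=\alpha$ in every such model with $\mu=0$.

\begin{thm}\label{thm:UMP}
The test $\one_{\{p(t,v)\le\alpha\}}$ is exact at level $\alpha$. For every covariance and every $a>0$, it maximizes $\E^t\varphi$ among all exact tests when $\mu(\cdot)=a\,\Cov(z(\cdot),z(t))$.
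\end{thm}

These are the signals obtained when a peak centered at $t$ in white noise is smoothed by its matched filter, the kernel recommended in \cite{CS17}.

\section{Detection of peaks by the height alone}

\subsection{The least favorable noise}

Assume (C2) and $\mu=0$. By Theorem \ref{thm:exact}, the overshoot distribution of a local maximum at $t$ is
\[
F_t(u,v)=\E\lambda_t(u)/\E\lambda_t(v),\qquad u\ge v\ge-\infty .
\]
For a single standardized Gaussian image it is $F_t^\infty(u,v)=\lambda^\infty_t(u)/\lambda^\infty_t(v)$. The smallest p-value that decreases with the height, uses nothing else and is valid for all noise is the supremum of these functions over covariances.

\begin{thm}\label{thm:envelope}
Let $d=N(N+3)/2$ and $n>d$, and let $\chi_d$ and $\chi_{n-d}$ be independent chi variables. For all $u\ge v\ge-\infty$,
\[
\sup F_t(u,v)=\frac{\P(\chi_d/\chi_{n-d}>u)}{\P(\chi_d/\chi_{n-d}>v)},\qquad
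\sup F_t^\infty(u,v)=\frac{\P(\chi_d>u)}{\P(\chi_d>v)},
\]
where the suprema are over all covariances allowed by (C2).
\end{thm}

The least favorable law of the squared $t$ statistic at a peak is thus Hotelling's $T^2$ in dimension $2$, $5$ and $9$ for $N=1$, $2$ and $3$, respectively.

\subsection{The Euler characteristic approximation}

Let $P(s)=\sum_{j=0}^Np_js^j$, where $p_N=1$, $p_{N-1}=0$ and
\begin{equation}\label{eq:rec}
p_j=-\frac{(j+1)(j+2)}{(N-j)(n-j-3)}\,p_{j+2},\qquad 0\le j\le N-2 .
\end{equation}
As verified in Section \ref{sec:ECproof}, the ratio of Euler characteristic densities of the $t$ field is
\[
K(u,v)=\int_u^\infty P(s)(1+s^2)^{-n/2}ds\Big/\int_v^\infty P(s)(1+s^2)^{-n/2}ds .
\]
Let $v_*$ be the smallest $v\ge0$ such that $P>0$ on $(v,\infty)$. On the scale of the $t$ statistic, $v_*$ corresponds to $0$, $\sqrt{(n-1)/(n-3)}$ and $\sqrt{3(n-1)/(n-4)}$ for $N=1$, $2$ and $3$.

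For $n>d$ and fixed $v\ge v_*$, Theorem \ref{thm:envelope} shows that $\sup F_t(u,v)/K(u,v)$ grows like $u^{(N+2)(N-1)/2}$. So $K$ is not valid for general noise when $N\ge2$.

To state when it is valid, note that $\psi$ does not change if $Z$ is multiplied by a positive function. We may therefore take ${\rm Var}\,z\equiv1$ and choose linear coordinates with $\Cov(\nabla z(t))=I$. Gaussian regression gives
\begin{equation}\label{eq:W}
\nabla^2z(t)=-z(t)I+\sum_i\partial_iz(t)\,L_i-W,
\end{equation}
where the $L_i$ are deterministic and $W$ is a centered Gaussian symmetric matrix independent of $(z(t),\nabla z(t))$. For orthonormal vectors $e,f$, put
\[
\sec_t(e,f)=1+\E\big[(e^TWe)(f^TWf)-(e^TWf)^2\big].
\]
This is the sectional curvature of the metric induced by the noise \cite[Section 12.2]{AT}. It is zero for every stationary field and for every smooth deformation of one.

\begin{thm}\label{thm:EC}
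Let (C2) hold, and suppose that $\sec_t(e,f)\ge0$ for all orthonormal $e,f$. Then, for every $n\ge N+2$,
\[
F_t(u,v)\le K(u,v)\qquad\text{for all } u\ge v\ge v_* .
\]
\end{thm}

\section{Technical details}\label{sec:proofs}

\subsection{Supporting results and exactness}

\begin{lemma}\label{lemma:area}
Let $Y:U\to\R^n$ be a deterministic $C^2$ map and let $c$ be uniform on $S^{n-1}$. For every measurable $f\ge0$,
\[
\E\sum_{t\in\tilde T(-\infty)}f(t,H(t))=\int_U\int_\R f(t,s)\,\big(-\lambda_t'(s)\big)\,ds\,dt .
\]
\end{lemma}

\begin{proof}
Write $c^T\psi=\cos\theta$. Then $H=\cot\theta$, so where $H$ is finite it has the same nondegenerate local maxima as $c^T\psi$. A regular point $t$ with finite height is critical if and only if
\[
c=\Xi(t,\theta,\eta):=\cos\theta\,\psi(t)+\sin\theta\,\eta
\]
for some $\theta\in(0,\pi)$ and some unit vector $\eta$ orthogonal to $\psi$ and the $\partial_i\psi$. The pair $(\theta,\eta)$ is then unique. The triples $(t,\theta,\eta)$ form a $C^1$ manifold of dimension $n-1$. Locally we parametrize $\eta$ by $S^{n-N-2}$, using a $C^1$ orthonormal frame.

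Put $s=\cot\theta$. Differentiating $\Xi^T\partial_j\psi=0$ and using $\psi^T\partial_{ij}\psi=-G_{ij}$ gives
\begin{equation}\label{eq:hess}
\partial_i\Xi^T\partial_j\psi=-\Xi^T\partial_{ij}\psi=\sin\theta\,(sG-\eta^T\nabla^2\psi)_{ij}.
\end{equation}
The middle term is minus the Hessian of $c^T\psi$. Hence $t$ is a candidate peak exactly when $sG-\eta^T\nabla^2\psi\succ0$.

The derivatives of $\Xi$ in $\theta$ and $\eta$ span the orthogonal complement of the $\partial_j\psi$ in the tangent space of $S^{n-1}$, with volume factor $\sin^{n-N-2}\theta$. By \eqref{eq:hess}, the Jacobian of $\Xi$ is therefore
\[
\sin^{n-2}\theta\,(\det G)^{-1/2}\,|\det(sG-\eta^T\nabla^2\psi)| .
\]
Apply the area formula to $\Xi$ and divide by $\omega_{n-1}$. Since $|d\theta|=\sin^2\theta\,ds$ and $\sin^2\theta=(1+s^2)^{-1}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Membership of $\tilde T(v)$ and the values $\Gamma(t)$, $\lambda_t$ and $q(t)$ depend only on the jet at $t$. On $\Sn$ the jets of $Y$ and $Z$ agree, so we may take $Y=Z$.

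Let $O$ be a Haar orthogonal matrix independent of $Z$. By (C1) we may replace $Z$ by $OZ$. This leaves $\Gamma$ and $\lambda_t$ unchanged, and it acts on $H$ by replacing $c$ with the uniform vector $O^Tc$. Conditioning on $Z$ and applying Lemma \ref{lemma:area}, the left side of \eqref{eq:exact} becomes
\[
\E\int_B\int_v^\infty w(\Gamma(t),\lambda_t(s))\,\big(-\lambda_t'(s)\big)\,ds\,dt .
\]
The substitution $y=\lambda_t(s)$ gives \eqref{eq:exact}. As $\lambda_t(v)$ is a function of $\Gamma(t)$, we may take $w=\one_{\{y\le\alpha\lambda_t(v)\}}$ and compare with $w=1$ to get \eqref{eq:uniform}. Taking for $w$ the indicator of an interval in the second variable gives \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Standardize $z$. By the law of large numbers for continuous processes, $\Gamma(t)/n$ converges in probability to the covariance matrix of the jet of $z$, uniformly on compact sets. The terms involving $\mu$ are $O_p(1/n)$. Let $M$ be the Gram matrix of the projections of the $\partial_{ij}\psi$ orthogonally to $\psi$ and the $\partial_i\psi$. It follows that $G\to\Lambda=\Cov(\nabla z)$ and $M\to\Cov(\nabla^2z\mid z,\nabla z)$.

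Given the data, and for large $n$, the entries of $\eta^T\nabla^2\psi$ have the law of $M^{1/2}\zeta$. Here $\zeta$ consists of $N(N+1)/2$ coordinates of a uniform point of $S^{n-N-2}$, so $\sqrt n\,\zeta$ tends to a standard normal vector together with all its moments. Also $\omega_{n-N-2}/\omega_{n-1}\sim(n/2\pi)^{(N+1)/2}$. Put $s=y/\sqrt{n-1}$ in \eqref{eq:lambda}. By dominated convergence the integrand tends in $L^1(dy)$, uniformly in $t$, to
\[
(2\pi)^{-(N+1)/2}(\det\Lambda)^{-1/2}e^{-y^2/2}\,\E\big[\detp(-\nabla^2z)\mid z=y,\nabla z=0\big].
\]
This is the Kac--Rice density that defines $\lambda_t^\infty$.
\end{proof}

\begin{lemma}\label{lemma:g}
Assume (C2) and $\mu=0$, and let $W$ be as in \eqref{eq:W}. Put $m=n-2$ and $Q=\sum_{i=1}^m\xi_i\xi_i^T$, where the $\xi_i$ are standard normal in $\R^N$. Let $R\sim\chi_n$, and take $W$, $R$ and the $\xi_i$ independent. Then the height density $-\E\lambda_t'(s)$ is proportional to
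\[
(1+s^2)^{-n/2}g(s),\qquad g(s)=\E\detp(W+sQ/R).
\]
\end{lemma}

\begin{proof}
This is the representation of \cite{W94}, which follows here from \eqref{eq:lambda}. We have $R=\|Z(t)\|\sim\chi_n$ and $G=\tilde Q/R^2$, where $\tilde Q$ is Wishart with $n-1$ degrees of freedom and independent of $R$. Since $\eta$ is orthogonal to $Z$ and the $\partial_iZ$, \eqref{eq:W} shows that $-R\,\eta^T\nabla^2\psi=-\eta^T\nabla^2Z$ has the law of $W$, independently of $(R,\tilde Q)$. So the density is proportional to $(1+s^2)^{-n/2}\E[(\det\tilde Q)^{-1/2}\detp(W+s\tilde Q/R)]$. The weight $(\det\tilde Q)^{-1/2}$ lowers the Wishart degrees of freedom by one.
\end{proof}

\subsection{Control of FDR}

\begin{proof}[Proof of Theorem \ref{thm:FDR}]
(i) Put $y_j=\alpha b(j)/|U|$ and $y_0=0$. Let $f(y)=1/j$, where $j\ge1$ is the least index with $y\le y_j$, and let $f(y)=0$ if there is none. Each $t\in\mathcal R$ satisfies $1/\#\mathcal R\le f(q(t))$. Since $f$ is nonincreasing, \eqref{eq:q} gives
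\[
\FDR\le\E\sum_{t\in\tilde T(v)\cap\Sn}f(q(t))\le|\Sn|\int_0^\infty f(y)\,dy=|\Sn|\sum_j\frac{y_j-y_{j-1}}{j}=\frac{\alpha|\Sn|}{|U|}.
\]

(ii) For $B\subset U$, let $r(B)$ be the largest $r\ge1$ with the following property: there are $r-1$ candidate peaks, more than $\rho$ from each other and from $B$, all with $q\le\alpha r/|U|$. Write $r(t)=r(\{t\})$.

Suppose that $t$ belongs to an admissible set $A$. Then $\#A\le r(t)$, so $q(t)\le\alpha r(t)/|U|$. Consequently $t$ and the $r(t)-1$ peaks in the definition of $r(t)$ form an admissible set, and $\#\mathcal R\ge r(t)$. Thus
\[
\FDR\le\E\sum_{t\in\tilde T(v)\cap\Sn}\frac{\one_{\{q(t)\le\alpha r(t)/|U|\}}}{r(t)} .
\]
Partition $U$ into finitely many Borel cells of diameter at most $1/k$. For a cell $B$, the variable $r(B)$ is determined by $Y$ on $\{t:{\rm dist}(t,B)>\rho\}$, and so is independent of the jets on $B$. Conditioning on $r(B)$ and using \eqref{eq:q},
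\[
\E\sum_B\sum_{t\in\tilde T(v)\cap\Sn\cap B}\frac{\one_{\{q(t)\le\alpha r(B)/|U|\}}}{r(B)}\le\sum_B\frac{\alpha|\Sn\cap B|}{|U|}=\frac{\alpha|\Sn|}{|U|}.
\]
The distance constraints are strict, so the cell $B$ containing $t$ has $r(B)=r(t)$ for all large $k$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Power}

\begin{proof}[Proof of Theorem \ref{thm:power}]
First take $\mu=ah$. Write $Z=z_0c+Z'$ with $Z'\perp c$. Then $Z'$ has $n-1>N$ independent coordinates distributed as $z$. Put $V=Z'/h$ on $\{h>0\}$.

We use two standard facts about fields on $\R^N$ with locally bounded one-point densities \cite[Propositions 6.5 and 6.11]{AW}. A $C^1$ field almost surely misses a given submanifold of codimension greater than $N$. A $C^2$ field with values in $\R^N$ almost surely has only nondegenerate zeros. They show that almost surely:
\begin{itemize}
\item $Z'$ has no zero.
\item $\nabla V$ has rank $N$ at each critical point of $\|V\|^2$. Indeed, for $V\ne0$ the conditions $V^T\nabla V=0$ and ${\rm rank}\,\nabla V<N$ have codimension $N+(n-1-N)>N$.
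\item These critical points are nondegenerate. Indeed, conditioning on $V$ bounds the density of $V^T\nabla V$ by a multiple of $\E\|V\|^{-N}<\infty$.
\end{itemize}
Since $\|V\|\to\infty$ at the boundary of $\{h>0\}$, it has a minimizer $t_0$. Near $t_0$, the map $V_a=Z'/(h+z_0/a)$ tends to $V$ in $C^2$, and
\[
H=a/\|V_a\|,\qquad \psi=(c+V_a/a)/\|c+V_a/a\| .
\]
So for large $a$ there is a candidate peak $t_a\to t_0$. At this peak $H\asymp a$, $a^2G\to\nabla V^T\nabla V\succ0$ and $\nabla^2\psi=O(1/a)$. By \eqref{eq:lambda}, almost surely,
\[
q(t_a)=O\Big(a^N\int_{H(t_a)}^\infty s^{-n}(sa^{-2}+a^{-1})^N\,ds\Big)=O(a^{1-n}).
\]

Now call a support good if it contains a candidate peak with $q\le\alpha A_1/2$. By stationarity and the above, each support is good with probability at least $1-\delta(a)$, where $\delta(a)\to0$. Let $J'$ be the number of good supports. If $J'\ge J/2$, one such peak from each of them forms an admissible set. The power is therefore at least $\E(2J'/J-1)\ge1-2\delta(a)$.
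\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UMP}]
The conditioning and the weight that define $\P^t$ involve only $X=X(t)$. Under $\P^t$, the law of $X$ is thus proportional to $f(X)\,\Pi(dX)$, where $f$ is its Gaussian density and
\[
\Pi(dX)=\detp(-\nabla^2H)\,\one_{\{H>v\}}\,\delta(\nabla H)\,dX
\]
is free of parameters. Under the null, $f\propto\exp\{-\tr(\Sigma^{-1}\Gamma)/2\}$. Under the stated alternative the $i$th row of $X$ has mean $ac_i$ times the first row of $\Sigma$. Then $f$ acquires the extra factor
\begin{equation}\label{eq:LR}
\exp\{a\,c^TY(t)\}=\exp\big\{a\|Y(t)\|H/\sqrt{1+H^2}\big\},
\end{equation}
which is increasing in $H$ for fixed $\Gamma$.

We find the law of $H$ given $\Gamma$ under $\Pi$. Lebesgue measure is rotation invariant, so we may fix $X$ and let $c=\cos\theta\,\psi+\sin\theta\,\zeta$ be uniform. Then $s=\cot\theta$ has density proportional to $(1+s^2)^{-n/2}$, and $\zeta$ is independent and uniform on the unit vectors orthogonal to $\psi$. The determinant and the delta function in $\Pi$ may be computed for $c^T\psi$ in place of $H$. The gradient $\sin\theta\,\zeta^T\nabla\psi$ has density at zero proportional to $\sin^{-N}\theta$, and conditioning on its vanishing turns $\zeta$ into $\eta$. By \eqref{eq:hess}, the determinant is $\sin^N\theta\,\detp(sG-\eta^T\nabla^2\psi)$. So $H$ has conditional density proportional to $-\lambda_t'$ on $(v,\infty)$. Under every null, $p(t,v)$ is therefore uniform given $\Gamma$.

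Let $\varphi$ be an exact test and fix a covariance. Regress $z$ on its jet at $t$. Under both the null and the stated alternative this gives $Y(\cdot)=X\beta(\cdot)+\tilde Z(\cdot)$, with the same deterministic $\beta$ and the same residual $\tilde Z$. The residual is independent of $X$ and has zero jet at $t$. Keep $\beta$ and the law of $\tilde Z$ fixed, and let $\Sigma$ range over all positive definite matrices. Each resulting model is allowed, and averaging $\varphi$ over $\tilde Z$ gives a test $\bar\varphi(X)$ with the same sizes and the same power.

The null Palm laws of $X$ form an exponential family with statistic $\Gamma$ and an open parameter set, so $\Gamma$ is complete \cite[Theorem 4.3.1]{LR}. Hence $\E^t[\bar\varphi\mid\Gamma]=\alpha$ under the null. The Neyman--Pearson lemma, applied given $\Gamma$ to \eqref{eq:LR}, shows that the best such test rejects for large $H$. That test is $\one_{\{p(t,v)\le\alpha\}}$.
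\end{proof}

\subsection{The least favorable noise}

We use the following elementary fact. If $f_1/f_2$ is nonincreasing on $(v,\infty)$ for integrable $f_1\ge0$ and $f_2>0$, then $\int_u^\infty f_1/\int_v^\infty f_1\le\int_u^\infty f_2/\int_v^\infty f_2$ for $u\ge v$.

Note also that for $B\succ0$ and symmetric $A$,
\begin{equation}\label{eq:convex}
\detp(sB+A)=\det(B)\prod_i(s+\ell_i)_+,
\end{equation}
where the $\ell_i$ are the eigenvalues of $B^{-1}A$. This is a convex nondecreasing function of $s$. Derivatives of convex functions are taken from the left.

\begin{lemma}\label{lemma:scale}
If $B\succ0$ and $W$ is any centered Gaussian symmetric matrix, then $s^{1-d}\,\E\detp(sB+W)$ is nonincreasing in $s>0$.
\end{lemma}

\begin{proof}
Write $W=\gamma B+W'$, where $\gamma$ is a centered normal variable independent of $W'$, and $W'$ is supported on a subspace of dimension $k\le N(N+1)/2-1$. If $W$ is degenerate, take $\gamma=0$. Otherwise project $W$ onto $B$ in the inner product that makes $W$ standard.

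Let $\phi$ be the density of $W'$ on its support, and put $f(x)=\E\detp(xB+W')$. For $x>0$,
\[
f(x)=x^{N+k}\int\detp(B+w)\,\phi(xw)\,dw .
\]
The integral is nonincreasing in $x$, and $N+k\le d-1$. Hence $xf'(x)\le(d-1)f(x)$. The same inequality holds for $x\le0$ because $f'\ge0$. By \eqref{eq:convex}, $f'$ is nondecreasing, so $\E[\gamma f'(s+\gamma)]\ge0$. Therefore
\[
s\,\E f'(s+\gamma)\le\E[(s+\gamma)f'(s+\gamma)]\le(d-1)\,\E f(s+\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:envelope}]
The density of $\chi_d/\chi_{n-d}$ is proportional to $s^{d-1}(1+s^2)^{-n/2}$ on $s>0$. By Lemma \ref{lemma:scale}, applied given $B=Q/R$, the function $g(s)/s^{d-1}$ is nonincreasing. With Lemma \ref{lemma:g}, this gives the upper bound for $v\ge0$. For $v<0\le u$ use $F_t(u,v)\le F_t(u,0)$. For $u<0$ the bound is one.

For sharpness take $t=0$. Any centered Gaussian $W$ arises in \eqref{eq:W} from the field
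\[
z(x)=\zeta_0+\zeta^Tx-\tfrac12x^T(\zeta_0I+W)x,
\]
where $(\zeta_0,\zeta)$ is standard normal and independent of $W$. Its variance is $1+O(\|x\|^4)$, so standardizing does not change its jet at zero. Take $W=\tau W_0$, with $W_0$ standard normal on the symmetric matrices of trace zero. Up to a constant depending only on $\tau$, $\E\detp(sB+W)$ equals
\[
\int_{\tr w=0}\detp(sB+w)\,e^{-\|w\|^2/(2\tau^2)}\,dw .
\]
As $\tau\to\infty$ this increases to $C(s\tr B)_+^{d-1}$, by translation and scaling. The constant $C$ is positive and finite because the positive definite matrices of trace one form a bounded set. Since $n>d$, we have $\E(\tr Q/R)^{d-1}<\infty$, and monotone convergence shows that the bound is approached.

For $F_t^\infty$ the height density is proportional to $e^{-s^2/2}\E\detp(sI+W)$. Both arguments apply with $B=I$.
\end{proof}

\subsection{The Euler characteristic approximation}\label{sec:ECproof}

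For a function of a symmetric matrix, let $\partial_B$ be the derivative in the fixed direction $B$ and let $\D$ be the gradient. In an orthonormal eigenbasis of $A$, with eigenvalues $\ell_i$,
\begin{equation}\label{eq:second}
\partial_B\partial_C\det A=\sum_{i\ne j}\pi_{ij}(B_{ii}C_{jj}-B_{ij}C_{ij}),\qquad \pi_{ij}=\prod_{k\ne i,j}\ell_k .
\end{equation}
Keep the notation of Lemma \ref{lemma:g}, and recall that $m=n-2\ge N$. For $a>0$ put $A=W+aQ$ and
\[
h_{jk}(a)=\E\big[\one_{\{A\succ0\}}\,\partial_Q^j\partial_I^k\det A\big],\qquad
\I_jf(a)=a^j\int_a^\infty \frac{f(b)}{b^{j+1}}\,db=\int_0^1x^{j-1}f(a/x)\,dx .
\]
The operators $\I_j$ preserve order and commute.

\begin{lemma}\label{lemma:W}
If $\sec_t\ge0$, then $ah_{10}\le Nh_{00}+h_{02}$.
\end{lemma}

\begin{proof}
Write $W=\sum_r\gamma_rB_r$ with independent standard normal $\gamma_r$. Fix all variables except $x=\gamma_r$. The set where $A\succ0$ is an open interval, on which $f(x)=\det A$ is positive, and $f$ vanishes at its finite endpoints. So $f'\ge0$ at a finite left endpoint and $f'\le0$ at a finite right endpoint. Integration by parts over this interval gives $\int xf'e^{-x^2/2}\ge\int f''e^{-x^2/2}$. Summing over $r$,
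\[
\E\big[\one_{\{A\succ0\}}\partial_W\det A\big]\ge\E\Big[\one_{\{A\succ0\}}\sum_r\partial_{B_r}^2\det A\Big]\ge-h_{02}.
\]
The last step uses \eqref{eq:second}. There $\pi_{ij}>0$, and the curvature assumption says that in every orthonormal basis $\sum_r\{(B_r)_{ii}(B_r)_{jj}-(B_r)_{ij}^2\}\ge-1$. Euler's identity $N\det A=\partial_W\det A+a\,\partial_Q\det A$ finishes the proof.
\end{proof}

\begin{lemma}\label{lemma:Q}
We have $h_{02}\le\I_mh_{11}$ and $h_{11}\le\I_{m-1}h_{20}$.
\end{lemma}

\begin{proof}
All three functions vanish if $N=1$, so let $N\ge2$. Take a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi(A)=\det\vartheta(A/\ep)$, and define $\tilde h_{jk}$ as $h_{jk}$ with $\chi$ in place of the indicator. The matrix $\Delta=\D\chi(A)$ is bounded, positive semidefinite, diagonal in an eigenbasis of $A$, and zero unless $A\succ0$. By \eqref{eq:second}, $\partial_I^2\det A$ and $\partial_Q\partial_I\det A$ are nonnegative when $A\succ0$. Since $d\chi/da=\tr(\Delta Q)\ge0$,
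\begin{equation}\label{eq:der}
\tilde h_{02}'\ge\tilde h_{12},\qquad \tilde h_{11}'\ge\tilde h_{21}.
\end{equation}

Let $\xi$ be one of the $\xi_i$, and write $A=A'+a\xi\xi^T$. Let $f$ be a linear combination of minors whose coefficients do not involve $\xi$. Minors are affine along directions of rank one, so $f(A)=f(A')+a\xi^T\D f(A')\xi$. Differentiating in $\xi$ gives
\begin{equation}\label{eq:rankone}
\D f(A)\xi=\D f(A')\xi .
\end{equation}
The divergence of this vector field in $\xi$ is $\partial_If(A')$. It equals $\partial_If(A)-a\,\partial_{\xi\xi^T}\partial_If(A)$, because $\partial_If$ is again a combination of minors. Gaussian integration by parts in $\xi$ now yields
\begin{equation}\label{eq:stein}
\E[\chi\,\partial_{\xi\xi^T}f]=\E[\chi\,(\partial_If-a\,\partial_{\xi\xi^T}\partial_If)]+2a\,\E[\xi^T\Delta\,\D f(A)\,\xi].
\end{equation}

First take $f=\partial_I\det$. For $A\succ0$ the matrix $\D f(A)$ is positive semidefinite and diagonal in the eigenbasis, so the last term of \eqref{eq:stein} is nonnegative. Summing over $i$ and using \eqref{eq:der},
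\begin{equation}\label{eq:ode1}
\tilde h_{11}\ge m\tilde h_{02}-a\tilde h_{12}\ge m\tilde h_{02}-a\tilde h_{02}' .
\end{equation}

Next, for $\xi=\xi_i$, take $f=\partial_{Q_i}\det$ with $Q_i=Q-\xi_i\xi_i^T$. On minors we have $\sum_i\partial_{\xi_i\xi_i^T}\partial_{Q_i}=\partial_Q^2$ and $\sum_i\partial_{Q_i}=(m-1)\partial_Q$. By \eqref{eq:rankone} for the determinant, $\D(\partial_{\xi\xi^T}\det)(A)\xi=0$. So the last terms of \eqref{eq:stein} add up to $2a\,\E\tr(\Delta CQ)$, where $C=\D(\partial_Q\det)(A)$. By \eqref{eq:second}, in the eigenbasis of $A\succ0$,
\[
(CQ)_{jj}=\sum_{k\ne j}\pi_{jk}(Q_{jj}Q_{kk}-Q_{jk}^2)\ge0 .
\]
The trace is therefore nonnegative, and
\begin{equation}\label{eq:ode2}
\tilde h_{20}\ge(m-1)\tilde h_{11}-a\tilde h_{21}\ge(m-1)\tilde h_{11}-a\tilde h_{11}' .
\end{equation}

An inequality $f_2\ge jf_1-af_1'$ with $f_1=o(a^j)$ at infinity integrates to $f_1\le\I_jf_2$. This applies to \eqref{eq:ode1} and \eqref{eq:ode2}, since $\tilde h_{02}$, $\tilde h_{11}$ and $\tilde h_{20}$ are $O(a^{N-2})$ uniformly in $\ep$. Let $\ep\to0$ by dominated convergence.
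\end{proof}

\begin{lemma}\label{lemma:ineq}
If $\sec_t\ge0$, then for $s>0$,
\begin{equation}\label{eq:main}
(1+s^2)g'\le Nsg+m\,\I_mg' .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:convex}, $g$ is convex and $g'(s)=\E[R^{-1}h_{10}(s/R)]$. Put $g_2(s)=\E[R^{-2}h_{20}(s/R)]$. The derivative of \eqref{eq:convex} can only jump upward, so $dg'\ge g_2\,ds$ as measures.

Since $R$ has density $Cr^{m+1}e^{-r^2/2}$, the substitution $y=xr$ gives, for $f\ge0$,
\[
\E[(\I_mf)(s/R)]=C\int_0^\infty y^{m-1}f(s/y)\int_y^\infty re^{-r^2/2}\,dr\,dy=\E[R^{-2}f(s/R)].
\]
Lemmas \ref{lemma:W} and \ref{lemma:Q}, averaged at $a=s/R$, therefore give $sg'\le Ng+\I_{m-1}g_2$. Finally $g'(b)=O(b^{N-1})$, so integration by parts gives
\[
s\,\I_{m-1}g_2(s)\le s^m\int_{[s,\infty)}b^{-m}\,dg'(b)=-g'(s)+m\,\I_mg'(s).\qedhere
\]
\end{proof}

Since $\I_ms^j=s^j/(m-j)$, comparing coefficients shows that the polynomials of degree $N$ satisfying \eqref{eq:main} with equality are the multiples of the polynomial $P$ in \eqref{eq:rec}. For stationary noise, every step above is an equality if the indicator and $\chi$ are replaced by one. Thus $\E\det(W+sQ/R)$ is a positive multiple of $P$. This expectation is the Kac--Rice weight for the signed count of critical points, which identifies $K$ as the ratio of Euler characteristic densities.

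\begin{proof}[Proof of Theorem \ref{thm:EC}]
By Lemma \ref{lemma:g}, it suffices to show that $g/P$ is nonincreasing on $(v_*,\infty)$. Put
\[
y=\I_mg',\qquad y_0=\I_mP',\qquad \Omega=yP-gy_0,\qquad \delta=Nsg+my-(1+s^2)g' .
\]
Then $\delta\ge0$ by Lemma \ref{lemma:ineq}, while $(1+s^2)P'=NsP+my_0$. Consequently
\begin{align}
(1+s^2)(g'P-gP')&=m\Omega-\delta P,\label{eq:wr}\\
(1+s^2)(yP'-g'y_0)&=Ns\Omega+\delta y_0 .\notag
\end{align}
The function $\Omega$ is locally Lipschitz. Almost everywhere, $sy'=my-g'$ and $sy_0'=my_0-P'$, so
\[
s\Omega'=m\Omega-(g'P-gP')+s(yP'-g'y_0).
\]
Combining the three identities,
\[
s(1+s^2)\Omega'=(m+N)s^2\Omega+\delta\,(P+sy_0).
\]
Integration by parts gives $P+sy_0=(m+1)\I_{m+1}P$, which is positive on $(v_*,\infty)$. Hence $(1+s^2)^{-(m+N)/2}\,\Omega$ is nondecreasing there. It tends to zero at infinity, because $\Omega=O(s^{2N-1})$ and $m\ge N$. So $\Omega\le0$ on $(v_*,\infty)$, and \eqref{eq:wr} gives $(g/P)'\le0$.
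\end{proof}

\end{document}
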